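# Model predictive control and dimension-free approximate certainty equivalence for doubling costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive control replaces random prices by their conditional expectations. We ask how much of the value of stochastic dynamic programming can be recovered from these point forecasts. We consider finite-horizon problems with linear dynamics, no inequality constraints, and a cost that is a sum of scalar convex functions of affine expressions. Prices must have finite moments but may be dependent in any way.

If the scalar costs have doubling second derivatives, a hedged form of model predictive control earns a fixed fraction of the optimal gain over the best static plan. The fraction depends on the doubling constant alone, and not on the horizon, dimension, dynamics or distribution. Conversely, any differentiable, strictly convex, superlinear cost that is not doubling generates a $T$-stage problem in which no rule based on point forecasts guarantees a fraction above $12/T$. The hedge cannot be omitted. For costs $|y|^q$, the worst-case ratio of the optimal gain to that of ordinary model predictive control has exact order $(\log T)^{2-4/q}$ when $q>2$, and $T^{(2-q)/(2q-2)}$ when $1<q<2$. We also give guarantees for estimated forecasts and for random quantities.

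## 1 Introduction

A planner who trades and stores goods at random prices faces a problem of the form

$$V^*=\sup_u \Pi(u),\qquad \Pi(u)=\mathbb E\,[\,p\cdot u-F(Au+b)\,], \tag{1}$$

where each block of $u=(u_1,\dots,u_T)$ must be chosen using the information available at its stage. Stochastic Dynamic Programming (SDP) solves (1), but needs the full distribution of $p$. Model Predictive Control (MPC) needs only the current forecast of $p$, and solves a deterministic problem at each stage.

The two agree for quadratic costs (Theil, 1957) and for certain problems that decouple over time (Ziemba, 1971). Keehan, Philpott, and Anderson (n.d.) observe that MPC remains competitive outside these *certainty equivalent* cases. They interpret it as distributionally robust SDP in an inventory model, and suggest that this robustness should make it perform acceptably in most applications. Good performance is also reported in commodity storage (Secomandi, 2015).

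The known guarantees give only partial support. Under a concavity condition, MPC with the true mean does at least as well as its deterministic model predicts (Keehan, Philpott, and Anderson, 2025), but this does not compare it with SDP. Its suboptimality is of fourth order in the noise level for smooth unconstrained problems (Messerer et al., 2024), and Yan and Reiffers-Masson (2023) bound it in terms of the noise variance. These bounds involve constants that depend on the problem. We look for a multiplicative guarantee that holds for noise and systems of any size.

### 1.1 The model

Information is described by a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$, with $\mathcal F_0$ trivial. We write $\mathbb E_t$ for conditional expectation. We assume the following.

- The price vector $p$ is $\mathcal F_T$-measurable and has finite moments of all orders.
- The matrix $A$ and the vector $b$ are deterministic, and $A$ has full column rank.
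- The cost is a finite sum $F(y)=\sum_i f_i(y_i)$. Each $f_i:\mathbb R\to\mathbb R$ is a *scalar cost*, meaning that it is differentiable and strictly convex and $f_i'$ maps onto $\mathbb R$.

A policy has $\mathcal F_t$-measurable vectors $u_t$, with $u$, $p\cdot u$ and $F(Au+b)$ integrable. The states of a linear system are affine in $u$. So (1) covers any number of products and any time-varying linear dynamics, with convex costs on stock levels, trades and processing rates.

The *forecast* at stage $t$ is $p^t=\mathbb E_t p$. The best deterministic policy $x^0$ maximises $p^0\cdot x-F(Ax+b)$. Put $y^0=Ax^0+b$ and $V_0=\Pi(x^0)$. The *gain* of a policy is $\Pi(u)-V_0$. We compare gains, so that a large deterministic profit cannot conceal a poor response to uncertainty.

A *forecast rule* chooses $u_t$ as a function of $p^0,\dots,p^t$. It may use $A$, $b$ and $F$, but knows nothing else about the distribution. MPC is a forecast rule.

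We call a scalar cost $f$ *$\kappa$-doubling* if

$$f'(y+2r)-f'(y-2r)\le\kappa\,\big(f'(y+r)-f'(y-r)\big)\qquad\text{for all }y\in\mathbb R,\ r>0. \tag{2}$$

Equivalently, $f'$ is quasisymmetric in the sense of Beurling and Ahlfors (1956). Examples are $|y|^q$ for any $q>1$, such powers with different positive coefficients on the two half-lines, functions with $f''$ between two positive constants, and sums of these.

We make three contributions. Firstly, for $\kappa$-doubling costs we give a forecast rule that earns a fraction $c(\kappa)>0$ of the optimal gain under every price distribution (Theorem 1). Secondly, we show that doubling characterises the scalar costs for which such a guarantee holds across all problems (Corollary 2). Lastly, for power costs we determine the order of the worst-case loss of ordinary MPC (Theorems 5 and 6).

## 2 Supporting theory

Let $X_t$ be the space of decision vectors whose first $t-1$ blocks vanish. These are the changes of plan still possible at stage $t$. For any sequence we write $dN_t=N_t-N_{t-1}$. The letters $c,C$ and the relations $\lesssim,\asymp$ refer to positive constants. These depend only on $\kappa$ in Sections 2 and 3, and only on $q$ in Section 5.

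For a real martingale $N_1,\dots,N_T$, put $N_0=0$ and $S(N)=(\sum_t dN_t^2)^{1/2}$. Burkholder's inequality (Burkholder, 1973) states that $\|S(N)\|_r\le C_r\|N_T\|_r$ for $1<r<\infty$. We also use its dual form. For any adapted sequence $\beta_t$,

$$\Big\|\sum_t(\beta_t-\mathbb E_{t-1}\beta_t)\Big\|_r\le C_r'\Big\|\Big(\sum_t\beta_t^2\Big)^{1/2}\Big\|_r. \tag{3}$$

To see this, pair the sum on the left with a test variable $X$. This gives $\mathbb E\sum_t\beta_t(\mathbb E_tX-\mathbb E_{t-1}X)$, to which the Cauchy–Schwarz, Hölder and Burkholder inequalities apply.

Given a scalar cost $f$ and a base point $y$, define

$$D(z)=f(y+z)-f(y)-f'(y)z,\qquad \psi(z)=D(z)+D(-z),$$

$$G(r)=\psi(r)/r,\qquad G(0)=0,\qquad \Psi(r)=\int_0^rG(s)\,ds.$$

Let $\psi^*$ be the convex conjugate of $\psi$.

**Lemma 1.** *Suppose $f$ is $\kappa$-doubling. Then:*

*(a) $D\asymp\psi$, and $c\le rG'(r)/G(r)\le C$ for $r>0$. In particular $\Psi\asymp\psi$ on $[0,\infty)$.*

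*(b) For each $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$ and $\kappa$, such that for $a,s\ge0$,*

$$G(a)s\le\delta\psi(s)+C_\delta\psi(a),\qquad G(a)s\le\delta\psi(a)+C_\delta\psi(s),\qquad as\le\delta\psi(s)+C_\delta\psi^*(a).$$

*(c) Every martingale satisfies $\mathbb E\psi(S(N))\lesssim\mathbb ED(N_T)$.*

*Proof.* Let $\mu$ be the measure $df'$, so that $\psi'(r)=\mu[y-r,y+r]$. Each of the intervals $[y-r,y]$, $[y,y+r]$ and $[y+r,y+3r]$ covers $[y-r,y+r]$ when dilated four times about its centre. By (2), each has measure at least $\kappa^{-2}\psi'(r)$. Integrating the first two bounds gives $D\ge\kappa^{-2}\psi$. The third gives $\psi'(3r)\ge(1+\kappa^{-2})\psi'(r)$. Hence

$$\frac{r\psi'(r)}{2\kappa}\le\frac r2\psi'(r/2)\le\psi(r)\le\frac r3\psi'(r/3)+\frac{2r}3\psi'(r)\le(1-c)\,r\psi'(r).$$

Since $rG'/G=r\psi'/\psi-1$, this proves (a). It follows that

$$\lambda^cG(r)\le G(\lambda r)\le\lambda^CG(r)\qquad(\lambda\ge1). \tag{4}$$

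For the first inequality in (b), either $G(a)\le\delta G(s)$ or, by (4), $s\le\delta^{-1/c}a$. For the second, either $s\le\delta a$ or $G(a)\le\delta^{-C}G(s)$. The third is Fenchel's inequality combined with $\psi^*(\lambda a)\le\lambda^{1+1/c}\psi^*(a)$, which follows from (4).

For (c) we use Marcinkiewicz's interpolation argument. With $c,C$ as in (4), fix $1<r_1<1+c$ and $r_2>1+C$. Split $X=N_T$ at level $\lambda$ and apply Burkholder's inequality to each part. This gives

$$\mathbb P(S(N)>\lambda)\lesssim\lambda^{-r_1}\mathbb E\big[|X|^{r_1};\,|X|>\lambda\big]+\lambda^{-r_2}\mathbb E\big[|X|^{r_2};\,|X|\le\lambda\big].$$

Multiply by $\psi'(\lambda)\asymp G(\lambda)$ and integrate using (4). We obtain $\mathbb E\psi(S(N))\lesssim\mathbb E\psi(X)\lesssim\mathbb ED(X)$. □

## 3 Doubling costs

Let $D_i,\psi_i,G_i,\Psi_i$ be the functions above for $f_i$ at the base point $y_i^0$. Define the convex functions

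$$P_i(z,a)=2\Psi_i(a+z^2/a)\quad(a>0),\qquad P_i(0,0)=0.$$

*Hedged MPC* maintains a plan $x^0+h^t$ and a scale $a_i^t$ for each cost term. It starts from $h^0=0$ and $z^0=a^0=0$. At stage $t$ it takes $(h^t,z^t,a^t)$ to be a measurably chosen solution of

$$\begin{aligned}\max_{h,z,a}\quad&(p^t-p^0)\cdot h-\sum_iP_i(z_i,a_i)\\ \text{subject to}\quad&h\in h^{t-1}+X_t,\qquad z=Ah,\\ &a_i\ge\sqrt{(a_i^{t-1})^2+(z_i-z_i^{t-1})^2}\quad\text{for all }i.\end{aligned} \tag{5}$$

It then implements block $t$ of $x^0+h^t$. We denote its expected profit by $V_H$.

Problem (5) is a deterministic convex program that uses neither scenarios nor the value of $\kappa$. By (4) it has a solution, and the iterates have finite moments of all orders. The scale $a_i$ records how far the plan for cost term $i$ has moved and how much it has been revised.

Accumulating squared increments coordinate by coordinate is familiar from adaptive gradient methods (Duchi, Hazan, and Singer, 2011). Foster, Rakhlin, and Sridharan (2018) derive online algorithms from martingale inequalities.

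Consider one cost term, and drop the index $i$. Given $z$, the best $a$ at stage $t$ is

$$\alpha_t(z)=\max\Big\{|z|,\ \sqrt{a_{t-1}^2+(z-z_{t-1})^2}\Big\}.$$

The function $\Phi_t(z)=P(z,\alpha_t(z))$ is convex, being a partial minimum of a convex function.

**Lemma 2.** *Suppose $f$ is $\kappa$-doubling. Let $z_0=a_0=0$, let $z_1,\dots,z_T$ be arbitrary, and let $a_t=\alpha_t(z_t)$ and $\xi_t\in\partial\Phi_t(z_t)$. Put $g_t=\partial_zP(z_t,a_t)$, with $g_t=0$ if $a_t=0$. Then*

$$\sum_t\xi_t\,dz_t\ge D(z_T)+\Psi(a_T),\qquad\sum_t(\xi_t-g_{t-1})^2\lesssim G(a_T)^2. \tag{6}$$

*Proof.* Since $|z_{t-1}|\le a_{t-1}$, we have $\Phi_t(z_{t-1})=P(z_{t-1},a_{t-1})$. Convexity and telescoping give $\sum_t\xi_t\,dz_t\ge P(z_T,a_T)$. Now $a+z^2/a\ge\max\{a,2|z|\}$, and $\Psi(2|z|)\ge|z|G(|z|)\ge D(z)$. This proves the first inequality.

For the second, put $s=a+z^2/a$. Then

$$\partial_zP=4G(s)\,z/a,\qquad\partial_aP=2G(s)(1-z^2/a^2).$$

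On the cone $|z|\le a$ we have $a\le s\le2a$. By Lemma 1(a), both derivatives are $O(G(a))$ there, and $|\nabla\partial_zP|\lesssim G(a)/a$.

Fix $z$ with $a=\alpha_t(z)>0$, and let $e=|z-z_{t-1}|$. Then $0\le a-a_{t-1}\le e$. We claim that

$$|\partial_zP(z,a)-g_{t-1}|\lesssim G(a)\,e/a.$$

If $a_{t-1}\ge a/2$, this follows from the mean value theorem in the cone. Otherwise $e\ge a/2$, and both terms on the left are $O(G(a))$.

At all but finitely many $z$ we have $\Phi_t'=\partial_zP+\alpha_t'\,\partial_aP$. If $a=|z|$, then $\partial_aP=0$. Otherwise $|\alpha_t'|=e/a$. In both cases

$$|\Phi_t'(z)-g_{t-1}|\lesssim G(a)\,e/a.$$

The right side is continuous in $z$ when read as zero at $a=0$. So the bound holds for every subgradient.

Finally, $dz_t^2\le a_t^2-a_{t-1}^2$. By (4), for $a_t>0$,

$$(\xi_t-g_{t-1})^2\lesssim G(a_t)^2\big(1-a_{t-1}^2/a_t^2\big)\lesssim G(a_t)^2-G(a_{t-1})^2.$$

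Summing over $t$ completes the proof. □

**Theorem 1.** *Suppose every $f_i$ is $\kappa$-doubling. There is $c>0$, depending only on $\kappa$, such that*

$$V_H-V_0\ge c\,(V^*-V_0).$$

*Proof.* Put $\pi^t=p^t-p^0$. Suppose that $x^0+k$ is a policy and that $k=\sum_tdk^t$, where $dk^t$ is $\mathcal F_t$-measurable. Since $A^\top\nabla F(y^0)=p^0$,

$$\Pi(x^0+k)-\Pi(x^0)=\mathbb E\Big[\sum_t\pi^t\cdot dk^t-\sum_iD_i\big((Ak)_i\big)\Big]. \tag{7}$$

Optimality in (5) provides subgradients $\xi_i^t$, as in Lemma 2, with

$$\pi^t\cdot h=\xi^t\cdot Ah\qquad\text{for all }h\in X_t. \tag{8}$$

First take $dk^t=dh^t\in X_t$. Then (7), (8) and the first part of (6) give

$$V_H-V_0\ge J:=\mathbb E\sum_i\Psi_i(a_i^T). \tag{9}$$

Next let $x^0+k$ be any policy. Put $k^0=0$, $k^t=\mathbb E_tk$ for $t\ge1$, and $N^t=Ak^t$. The first $t-1$ blocks of $k$ are known at stage $t-1$, so $dk^t\in X_t$. By (8), the second part of (6) and the Cauchy–Schwarz inequality,

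$$\sum_t\pi^t\cdot dk^t=\sum_t\xi^t\cdot dN^t\le\sum_tg^{t-1}\cdot dN^t+C\sum_iG_i(a_i^T)\,S(N_i). \tag{10}$$

The first sum on the right has mean zero, because $g^0=0$ and $N^1,\dots,N^T$ is a martingale. By Lemma 1 with small $\delta$, the second has mean at most $\mathbb E\sum_iD_i(N_i^T)+CJ$.

Substituting into (7) shows that every policy has gain at most $CJ$. Together with (9), this proves the theorem. □

Theorem 1 is a form of distributional robustness. A single rule has relative regret at most $1-c$ over the ambiguity set of all price distributions in our model, provided it is told the conditional means.

### 3.1 Estimated forecasts

Suppose now that hedged MPC is run with adapted forecasts $\hat p^t$ in place of $p^t$. In particular, $x^0$ and the $\psi_i$ are computed from $\hat p^0$.

For $1\le t\le T$, write $\hat p^t-p^t=A^\top\varepsilon^t$, where $\varepsilon^t$ is adapted and has finite moments of all orders. Put $\varepsilon^0=\varepsilon^{T+1}=0$ and

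$$w_i=\sum_{t=1}^T|\varepsilon_i^{t+1}-\varepsilon_i^t|,\qquad\mathcal E=\mathbb E\sum_i\psi_i^*(w_i).$$

**Theorem 2.** *If every $f_i$ is $\kappa$-doubling, then*

$$V_H-\Pi(x^0)\ge c\,\big(V^*-\Pi(x^0)\big)-C\mathcal E.$$

*Proof.* Identity (7) holds with $\pi^t=p^t-\hat p^0$, and (8) holds with $\xi^t-\varepsilon^t$ in place of $\xi^t$.

Since $|z_i^t|\le a_i^T$, summation by parts gives $|\sum_t\varepsilon_i^t\,dz_i^t|\le w_ia_i^T$. By Lemma 1(b), (9) becomes $V_H-\Pi(x^0)\ge J/2-C\mathcal E$.

The additional term in (10) satisfies

$$\Big|\mathbb E\sum_t\varepsilon^t\cdot dN^t\Big|=\Big|\mathbb E\sum_td\varepsilon^t\cdot dN^t\Big|\le2\,\mathbb E\sum_iw_iS(N_i).$$

Lemma 1 now gives $V^*-\Pi(x^0)\lesssim J+\mathcal E$, and the theorem follows. □

**Corollary 1.** *Suppose every $f_i$ is $\kappa$-doubling, and the cost includes a term $\gamma_ju_{(j)}^2/2$, with $\gamma_j>0$, for each scalar decision $u_{(j)}$. Suppose the prices at different stages are independent, and $\mathcal F_t$ is generated by the prices up to stage $t$. Forecast each future price by its average over $N$ independent samples $\mathcal S$. Then the out-of-sample profit satisfies*

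$$\mathbb E_{\mathcal S}[V_H]-V_0\ge c\,(V^*-V_0)-\frac CN\sum_j\frac{\operatorname{Var}(p_{(j)})}{\gamma_j},$$

*where $V_0$ and $V^*$ refer to the true distribution.*

*Proof.* Condition on $\mathcal S$, and let $e_j$ be the error in the $j$th sample mean. In the row belonging to the term $\gamma_ju_{(j)}^2/2$, take $\varepsilon^t$ equal to $e_j$ until that price is observed, and zero from then on. Take it to be zero in all other rows. Then $\mathcal E\le\sum_je_j^2/(4\gamma_j)$.

Strong convexity gives $0\le V_0-\Pi(x^0)\le\sum_je_j^2/(2\gamma_j)$. Apply Theorem 2 and average over $\mathcal S$. □

No policy earns more than $V^*$ out-of-sample. Corollary 1 therefore also limits the advantage of SDP based on a sample average approximation.

### 3.2 Random quantities

The same hedge handles uncertain inflows or demands. In this subsection only, let $p$ be deterministic and let $b$ be $\mathcal F_T$-measurable with finite moments of all orders.

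Compute $x^0$, $y^0$ and the nominal value $V_0$ from the deterministic problem with $b$ replaced by $\mathbb Eb$. In (5), replace $z=Ah$ by $z=Ah+\mathbb E_tb-\mathbb Eb$. The unavoidable cost of uncertainty is now $V_0-V^*\ge0$.

**Theorem 3.** *In this setting, if every $f_i$ is $\kappa$-doubling, then $V_0-V_H\le C\,(V_0-V^*)$.*

*Proof.* For a policy $x^0+k$, put $N^0=0$ and $N^t=\mathbb E_t[Ak+b-\mathbb Eb]$ for $t\ge1$. Then

$$V_0-\Pi(x^0+k)=\mathbb E\sum_iD_i(N_i^T),\qquad V_0-V_H=\mathbb E\sum_iD_i(z_i^T).$$

We have $dz^t-dN^t\in AX_t$, and (8) says that $\xi^t$ is orthogonal to $AX_t$. Hence $\xi^t\cdot dz^t=\xi^t\cdot dN^t$. By (6), the inequality in (10), and Lemma 1,

$$V_0-V_H+J\le C\,\mathbb E\sum_iG_i(a_i^T)S(N_i)\le J+C'\,\mathbb E\sum_iD_i(N_i^T).$$

Cancel $J$ and take the infimum over $k$. □

## 4 Non-doubling costs

Without (2), point forecasts cannot give a uniform guarantee. The geometric price scales used below are borrowed from lower bounds for one-way trading (El-Yaniv et al., 2001).

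**Theorem 4.** *Suppose the scalar cost $f$ is not $\kappa$-doubling for any $\kappa$. For every $T$ there are $A$, $b$ and positive multiples $f_i$ of $f$ with the following property. For every forecast rule, even a randomised one, there are bounded, stagewise independent prices under which $V^*>V_0$ and the rule gains at most $(12/T)(V^*-V_0)$.*

*Proof.* Put $B=2T$ and $\Lambda=2^{T+1}B^T$. Choose $y$ and $r$ that violate (2) with $\kappa=\Lambda$. Let $\chi(z)$ be the multiple of $f(y+rz)+f(y-rz)-2f(y)$ with $\chi(1)=1$. Then $\chi'(2)\ge\Lambda\chi'(1)\ge\Lambda$, so $\chi(z)\ge\Lambda(|z|-2)_+$.

Take scalar decisions $u_t$ and the cost

$$2^{-T}\sum_{\epsilon\in\{\pm1\}^T}\chi(\epsilon\cdot u)\ \ge\ 2B^T(\|u\|_1-2)_+.$$

Up to an additive constant, this has the required form.

Let $\sigma_t$ be independent fair signs, with $\sigma_t$ revealed at stage $t$. For $1\le\tau\le T$, let distribution $\tau$ have price $\sigma_tB^t$ at stages $t\le\tau$ and price zero afterwards. Under this distribution $V_0=0$. Choosing $u_\tau=\sigma_\tau$ and all other decisions zero shows that $V^*\ge B^\tau-1\ge B^\tau/2$.

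Under distribution $T$, the rule earns at most $B^T(4-\mathbb E\|u\|_1)$. If this is negative we are done. Otherwise $\mathbb E\|u\|_1\le4$, so $\mathbb E|u_\tau|\le4/T$ for some $\tau$.

Distributions $\tau$ and $T$ produce the same forecasts up to stage $\tau$. Under distribution $\tau$ the rule therefore earns at most

$$4B^{\tau-1}+4B^\tau/T=6B^\tau/T\le12V^*/T.$$

□

Theorems 1 and 4 give the following characterisation.

**Corollary 2.** *For a scalar cost $f$, the following are equivalent.*

*(a) The cost $f$ is $\kappa$-doubling for some $\kappa$.*

*(b) There is $c>0$ such that, for every $T$, $A$, $b$ and every choice of positive multiples $f_i$ of $f$, some forecast rule gains at least $c\,(V^*-V_0)$ under every price distribution.*

Inequality constraints can also rule out a guarantee. Consider selling one unit with purchasing disallowed and no storage cost, at prices $(\delta,0,0)$ or $(\delta,\pm1,0)$, where $0<\delta<1/2$ and the sign is fair. The first-stage forecasts agree. To have non-negative gain in the first case, a rule must sell everything at once. It then gains nothing in the second case, where $V^*-V_0=1/2-\delta$.

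## 5 Model predictive control without hedging

Ordinary MPC chooses the plan $x^t$ that maximises $p^t\cdot x-F(Ax+b)$ over $x^{t-1}+X_t$. Its expected profit is $V_M=\Pi(x^T)$.

Fix $q>1$, put $r=q/(q-1)$, and let every $f_i$ be $f(y)=|y|^q/q$. Positive weights can be absorbed into $A$ and $b$. Define $\rho_q(T)$ to be the least number such that

$$V^*-V_0\le\rho_q(T)\,(V_M-V_0)$$

for all such $T$-stage problems, in any dimension and under any price distribution. Clearly $\rho_q(T)\ge1$, and certainty equivalence gives $\rho_2(T)=1$.

Put $\eta=f'(y)$ and $\varphi=|y|^{q/2}\operatorname{sgn}y=|\eta|^{r/2}\operatorname{sgn}\eta$. For any two points $y$ and $\tilde y$ we have the standard equivalences

$$f(\tilde y)-f(y)-\eta(\tilde y-y)\asymp(\tilde\varphi-\varphi)^2\asymp(|\eta|+|\tilde\eta|)^{r-2}(\tilde\eta-\eta)^2\asymp f^*(\tilde\eta)-f^*(\eta)-y(\tilde\eta-\eta). \tag{11}$$

They follow from homogeneity and compactness; see also Diening and Ettwein (2008).

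**Theorem 5.** *If $q\ge2$, then $\rho_q(T)\lesssim(\log2T)^{2-4/q}$. If $1<q<2$, then $\rho_q(T)\lesssim T^{(2-q)/(2q-2)}$.*

*Proof.* Let $y^t=Ax^t+b$, and define $\eta^t$ and $\varphi^t$ coordinatewise. Optimality gives

$$p^t\cdot h=\eta^t\cdot Ah\qquad(h\in X_t), \tag{12}$$

where $X_0=X_1$. The planned values $M_t=\mathbb E[p^t\cdot x^t-F(y^t)]$ run from $V_0$ to $V_M$. By (12) and (11),

$$dM_t=\mathbb E\big[F(y^{t-1})-F(y^t)+\eta^t\cdot dy^t\big]\asymp\mathbb E\sum_i(d\varphi_i^t)^2.$$

For an interval $[s,e]$ of stages, with $0\le s<e\le T$, define

$$m=M_e-M_s,\qquad\zeta=\sum_{t=s+1}^e(\eta^t-\mathbb E_{t-1}\eta^t),\qquad o_i=\max_{s\le t\le e}|\varphi_i^t-\varphi_i^s|,$$

$$\Delta=\mathbb E\sum_i(\varphi_i^e-\varphi_i^s)^2,\qquad\Omega=\mathbb E\sum_io_i^2,\qquad Z=\mathbb E\sum_i(|\eta_i^s|+|\zeta_i|)^{r-2}\zeta_i^2.$$

We bound $\Delta$ by $Z$, then $Z$ by $\Omega$, and finally $\Omega$ by the values of $\Delta$ on subintervals.

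*Step 1.* Let $x^s+k$ be a policy, with $k\in X_{s+1}$ and $k$ being $\mathcal F_e$-measurable. The increments $\mathbb E_tk-\mathbb E_{t-1}k$ lie in $X_t$, where (12) holds at both stages $t-1$ and $t$. Hence $\mathbb E[p\cdot k]=\mathbb E[(\eta^s+\zeta)\cdot Ak]$.

Put $\mathcal D=\mathbb E[F(y^s+Ak)-F(y^s)-\eta^s\cdot Ak]\ge0$. Fenchel's inequality and (11) give

$$2\big(\Pi(x^s+k)-M_s\big)+\mathcal D=\mathbb E[2\zeta\cdot Ak]-\mathcal D\lesssim Z.$$

Taking $k=x^e-x^s$ gives $\Delta\lesssim Z$. Taking arbitrary $k$ on the interval $[0,T]$ gives $V^*-V_0\lesssim Z$.

*Step 2.* Put $\gamma=(r/2-1)_+$ and $\bar m=(e-s)^\gamma m$. We claim that

$$Z\lesssim\bar m+\Omega^\theta\bar m^{1-\theta},\qquad\theta=\begin{cases}1-r/2,&q\ge2,\\1-2/r,&q<2.\end{cases} \tag{13}$$

Suppose $q\ge2$. In each coordinate,

$$|d\eta^t|\lesssim\big(|\varphi^s|^{1-2/q}+o^{1-2/q}\big)|d\varphi^t|.$$

Truncate $d\eta^t$ at the first term of this bound. This splits it into two adapted parts, one bounded by each term. Let $\zeta'$ and $\zeta''$ be their sums after subtracting conditional means, so that $\zeta=\zeta'+\zeta''$.

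Since $r\le2$, the summand in $Z$ is at most a constant times $|\eta^s|^{r-2}\zeta'^2+|\zeta''|^r$. For $q>2$, the first term is read as zero where $\eta^s=0$.

We have $|\eta^s|^{r-2}=|\varphi^s|^{4/q-2}$. So orthogonality of martingale increments, conditional on $\mathcal F_s$, bounds the total of the first terms by $Cm$. By (3) and Hölder's inequality, the total of the second terms is at most

$$C\,\mathbb E\sum_io_i^{2-r}\Big(\sum_t(d\varphi_i^t)^2\Big)^{r/2}\lesssim\Omega^{1-r/2}m^{r/2}.$$

Suppose instead that $q<2$. The summand in $Z$ is at most a constant times $|\eta^s|^{r-2}\zeta^2+|\zeta|^r$. By Hölder's inequality and (11),

$$Q:=\mathbb E\sum_i\Big(\sum_t(d\eta_i^t)^2\Big)^{r/2}\le(e-s)^\gamma\,\mathbb E\sum_{i,t}|d\eta_i^t|^r\lesssim\bar m.$$

By (3), the terms $|\zeta|^r$ contribute at most $CQ$. For the other terms, use conditional orthogonality and $|\eta^s|^{r-2}\lesssim|\eta^t|^{r-2}+o^{2-4/r}$. They contribute at most $C(m+\Omega^{1-2/r}Q^{2/r})$. This proves (13).

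*Step 3.* We use the dyadic argument of Rademacher and Menshov (Kashin and Saakyan, 1989). Let $\mathcal I_j$ consist of the intervals $[s+l2^j,s+(l+1)2^j]$, with $l$ an integer, that are contained in $[s,e]$. Each $[s,t]$ is partitioned into at most one interval from each $\mathcal I_j$. Therefore

$$\Omega^{1/2}\le\sum_{j\ge0:\ 2^j\le e-s}\Big(\sum_{I\in\mathcal I_j}\Delta(I)\Big)^{1/2}. \tag{14}$$

Let $B$ be the least constant such that $\Delta\le B\bar m$ on every interval. It is finite, because $m=0$ forces $\Delta=0$. Note that $m$ is additive over adjacent intervals.

If $q\ge2$, then (14) gives $\Omega\le L^2Bm$, where $L=\log_2(2T)$. Steps 1 and 2 give $B\lesssim1+(L^2B)^\theta$. Hence $B\lesssim L^{2\theta/(1-\theta)}=L^{2-4/q}$, and (13) yields $Z\lesssim L^{2-4/q}m$.

If $q<2$, the bounds on the terms in (14) grow geometrically, so $\Omega\lesssim B\bar m$. Hence $B\lesssim1+B^\theta$, which gives $B\lesssim1$ and $Z\lesssim\bar m$. Here $\gamma=(2-q)/(2q-2)$.

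Applying these bounds on $[0,T]$ proves the theorem. □

### 5.1 Matching examples

We build examples from *cells*. A cell has an argument $s$, its own decision variable $z$, and the cost $\frac12f(s+z)+\frac12f(s-z)$. While $z$ is undecided and has forecast price $\pm\xi$, optimising over $z$ leaves the cost

$$f_\xi(s)=\min_z\Big\{\tfrac12f(s+z)+\tfrac12f(s-z)-\xi z\Big\}.$$

This function is even, convex and continuously differentiable, and $f_0=f$. Revealing a fair sign in the price of $z$ therefore changes $f$ to $f_\xi$, whichever sign appears. Put $g_\xi=f-f_\xi$, which is positive for $\xi>0$.

Suppose, until Theorem 6, that $q>2$. Then $\frac12f(s+z)+\frac12f(s-z)-f(s)$ is non-decreasing in $s\ge0$, and is at least $c\,s^{q-2}z^2$. So $g_\xi$ is non-increasing on $[0,\infty)$. With $R=\xi^r$ we have

$$g_\xi(s)=R\,g_1(s/R^{1/q}),\qquad g_\xi(0)=R/r,\qquad g_\xi(s)\lesssim R^{2/r}s^{2-q}\quad(s>0). \tag{15}$$

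In particular, we may fix an interval $[s_0,s_1]\subset(0,\infty)$ on which $g_1'\le-c$.

A *wave* of width $n\ge1$ consists of a number $\xi>0$ and a sequence $Y:\mathbb Z\to\mathbb R$ that is constant on $v\le-n$ and on $v\ge n$. Put $\eta(v)=f'(Y(v))$ for $v\le0$ and $\eta(v)=f_\xi'(Y(v))$ for $v\ge1$. Define

$$H(\tau)=\sum_vd\eta(v)\,dY(v+\tau),\qquad\hat H(\omega)=H(0)+2\sum_{\tau\ge1}H(\tau)\cos\tau\omega.$$

We call $\hat H$ the *symbol* of the wave. The next lemma makes the MPC plan follow prescribed waves.

**Lemma 3.** *Take finitely many waves of width at most $T/2$ whose symbols have a strictly negative sum on $[0,\pi]$. There is a $T$-stage problem with $q$th-power costs for which*

$$V_M-V_0\le2T\sum_{\rm waves}g_\xi(Y(1)),\qquad V^*-V_0\ge\frac T4\sum_{\rm waves}g_\xi(Y(-n)).$$

*Proof.* Introduce a scalar decision $w_t$ at each stage. For each wave and each integer $j\in[-n,T+n]$, add a cell with argument

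$$s_j(w)=Y(-j)+\sum_{t=1}^Tw_t\,dY(t-j).$$

The cell's own variable is decided at stage $T$. Its price is $\xi$ if $j<0$, and zero if $j\ge T$. Otherwise its price is $\pm\xi$, with an independent fair sign revealed at stage $j+1$. At stage $t$, the cell thus contributes $f_\xi(s_j)$ if $t-j\ge1$, and $f(s_j)$ otherwise.

Add the cost $\frac12w^\top Kw$, where $K_{tt'}=-\sum_{\rm waves}H(|t-t'|)$. This Toeplitz matrix has a positive symbol, so it is positive definite. Let $U_t(w)$ be cost minus forecast revenue at stage $t$, after optimising the cell variables. Give $w$ the deterministic price that makes $\nabla U_0(0)=0$.

Let $w^t$ consist of $t$ ones followed by zeros. Then $s_j(w^t)=Y(t-j)$. For $1\le t\le t'$,

$$\partial_{t'}U_t(w^t)-\partial_{t'}U_{t-1}(w^{t-1})=\sum_{\rm waves}H(t'-t)+K_{tt'}=0.$$

Hence $\partial_{t'}U_t(w^t)=0$ for all $t'\ge t$. By induction, $w^t$ is the MPC plan at stage $t$.

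Since $w^t$ was feasible at stage $t-1$,

$$dM_t\le U_{t-1}(w^t)-U_t(w^t)=\sum_{\rm waves}g_\xi(Y(1)).$$

On the other hand, keeping $w=0$ and optimising the cell variables gains

$$\sum_{\rm waves}\sum_{j=0}^{T-1}g_\xi(Y(-j))\ge\frac T2\sum_{\rm waves}g_\xi(Y(-n)).$$

It remains to remove the quadratic cost. Write it as a sum of terms $z^2/2$ with $z$ linear in $w$, and replace each term by

$$\frac{f(\lambda+z)-f(\lambda)-f'(\lambda)z}{f''(\lambda)}.$$

The linear part can be absorbed into the prices, and the constant does not affect gains. As $\lambda\to\infty$, these convex functions converge locally uniformly to $z^2/2$.

There are finitely many scenarios, and each limiting stage problem is coercive and strictly convex. So the MPC plans converge, as do $V_0$, $V_M$ and the profit of the comparison policy. A large $\lambda$ gives the stated bounds. □

We now need waves with a high peak, where $g_\xi$ is small, and a small symbol. Their logarithmic shape is modelled on the classical examples for the Rademacher–Menshov inequality (Kashin and Saakyan, 1989).

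**Lemma 4.** *There are $c_0,c_1,C_1>0$ with the following property. Let $\ell\ge2$ and $m\ge1$ be integers, and let $\Lambda,R>0$ satisfy $\Lambda\le c_0\ell^qR$ and $R\le c_0\Lambda m^2$. Then there is a wave of width $n=2^m\ell$ with $\xi^r=R$, $Y(-n)=0$, $Y(1)\gtrsim(\Lambda m^2)^{1/q}$, and*

$$\hat H(\omega)\le C_1\Lambda\min\{1,(\omega\ell)^{-2}\}-c_1R\,\mathbf 1\{\omega\le1/n\}\qquad(0\le\omega\le\pi). \tag{16}$$

*Proof.* Put $\alpha_k=k^{2/q-1}$ and $n_k=2^{m-k}\ell$. Define

$$Y(v)=\Lambda^{1/q}\sum_{k=1}^m\alpha_k\,(1-|v|/n_k)_+^3.$$

Then $Y(1)\ge(\Lambda m^2)^{1/q}/8$. Write $\eta=f'(Y)+\chi$, where $\chi(v)=-g_\xi'(Y(v))\mathbf 1\{v\ge1\}\ge0$. Split $H=H_1+H_2$ accordingly.

*The first part.* Both $Y$ and $f'(Y)$ are even, and both are convex and non-increasing on $v\ge0$. The numbers $\alpha_k/n_k$ increase at least geometrically, with ratio $2^{2/q}$. If $k$ is the largest index with $n_k>v\ge0$, it follows that

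$$Y(v)\lesssim\Lambda^{1/q}k^{2/q},\qquad|Y'(v)|\lesssim\frac{\Lambda^{1/q}\alpha_k}{n_k},\qquad|(f'(Y))'(v)|\lesssim\frac{\Lambda^{1/r}}{\alpha_kn_k}.$$

Let $h$ be either $Y$ or $f'(Y)$, and put $\delta(v)=h(v)-h(v+1)$ for $v\ge0$. Then $\delta$ is non-negative and non-increasing, and

$$\delta(v)\lesssim\sum_k\frac{\beta_k}{n_k}\mathbf 1\{v<n_k\},$$

where $\beta_k=\Lambda^{1/q}\alpha_k$ or $\beta_k=\Lambda^{1/r}/\alpha_k$, respectively. For $0<\omega\le\pi$,

$$|1-e^{i\omega}|\sum_vh(v)e^{iv\omega}=2\sum_{v\ge0}\delta(v)\sin\big((v+\tfrac12)\omega\big).$$

Use $|\sin x|\le|x|$ for $v<\lceil1/\omega\rceil$, and summation by parts for the remaining terms. The absolute value is then at most $C\sum_k\beta_ke_k$, where $e_k=\min\{n_k\omega,(n_k\omega)^{-1}\}$.

The sequence $H_1$ is even, so $\hat H_1$ is the product of the two transforms just bounded. Since $\alpha_k/\alpha_{k'}\le1+|k-k'|$,

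$$|\hat H_1(\omega)|\lesssim\Lambda\sum_{k,k'}(1+|k-k'|)\,e_ke_{k'}\lesssim\Lambda\min\{1,(\omega\ell)^{-2}\}.$$

The last step holds because $e_k$ decays geometrically away from its largest value, which is at most $\min\{1,(\omega\ell)^{-1}\}$. The bound extends to $\omega=0$ by continuity.

*The second part.* Summation by parts gives

$$-H_2(\tau)=\sum_{v\ge1}\chi(v)\big(Y(v+\tau+1)-2Y(v+\tau)+Y(v+\tau-1)\big).$$

On $(0,\infty)$ the function $Y''$ is non-negative and convex. Hence $-H_2$ is non-negative and convex on $\tau\ge0$, and it vanishes for $\tau\ge n$.

Such a sequence is a non-negative combination of the sequences $(j-\tau)_+$, whose symbols are positive multiples of Fejér kernels. Thus $\hat H_2\le0$ everywhere.

For $\omega\le1/n$ we have $\cos\tau\omega\ge1/2$ whenever $0\le\tau\le n$. Therefore

$$-\hat H_2(\omega)\ge-\sum_{\tau\ge0}H_2(\tau)=\sum_{v\ge1}\chi(v)\big(Y(v-1)-Y(v)\big).$$

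The steps of $Y$ have size at most $6\Lambda^{1/q}/\ell$. If $c_0$ is small, $Y$ thus descends from above $s_1R^{1/q}$ to zero in steps of size at most $\frac12(s_1-s_0)R^{1/q}$.

The steps that end in $[s_0R^{1/q},s_1R^{1/q}]$ have total length at least $\frac12(s_1-s_0)R^{1/q}$. On these steps $\chi\gtrsim R^{1-1/q}$, by (15). So $-\hat H_2(\omega)\ge c_1R$ for $\omega\le1/n$. □

The negative term in (16) lets each wave offset the positive symbol of a slower and higher wave. Repeating this gives the exact exponent.

**Theorem 6.** *Both bounds in Theorem 5 are sharp:*

$$\rho_q(T)\asymp\begin{cases}T^{(2-q)/(2q-2)},&1<q<2,\\(\log2T)^{2-4/q},&q\ge2.\end{cases}$$

*Proof.* Since $\rho_q(T)\ge1$, we may assume that $q\ne2$ and that $T$ is large.

*The case $q>2$.* Put $L=\log_2T$, $k=\lceil\log_2\log L\rceil$ and $\theta=1-r/2\in(0,1/2)$. Starting from $n_0=R_0=1$, define for $j=1,\dots,k$

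$$\lambda_j=2^{j-k},\qquad m_j=\lfloor\lambda_jL/4\rfloor,\qquad\ell_j=\lceil L^2\rceil n_{j-1},\qquad n_j=2^{m_j}\ell_j,$$

$$\Lambda_j=c_1R_{j-1}/C_1,\qquad R_j=\lambda_j(R_{j-1}m_j^2)^\theta.$$

Since $\lambda_j\ge1/\log L$, induction gives $1\le R_j\le L^2$ for large $T$. The hypotheses of Lemma 4 hold, because $\ell_j^q\ge L^4$ and $m_j\to\infty$ uniformly in $j$. Let wave $j$ be the wave it provides. Its width is at most $\lceil L^2\rceil^k2^{L/2}\le T/2$.

For wave 1, the positive term in (16) is at most $c_1$. For wave $j\ge2$, it is offset by the negative term of wave $j-1$ when $\omega\le1/n_{j-1}$, and is at most $c_1/L^2$ otherwise. The symbols therefore sum to at most $2c_1$.

We add one more wave. Take $\xi=1$, with $Y(v)=s_0$ for $v\le0$ and $Y(v)=s_0-\delta$ for $v\ge1$. Its symbol is the constant

$$-\delta\big(f_\xi'(s_0-\delta)-f'(s_0)\big).$$

This is negative for a small fixed $\delta>0$, since $g_1'(s_0)<0$. By homogeneity, we can scale this wave so that its symbol is $-3c_1$ while $g_\xi(Y(1))\lesssim1$. Lemma 3 now applies.

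By (15), wave $j$ satisfies

$$g_\xi(Y(1))\lesssim R_j^{2/r}(R_{j-1}m_j^2)^{2/q-1}=\lambda_j^{2/r}\le\lambda_j.$$

Hence $V_M-V_0\lesssim T$, whereas $V^*-V_0\gtrsim TR_k$.

Finally, put $\nu=2-4/q$ and $d_j=\log(R_j/L^\nu)$. Since $\nu=\theta(\nu+2)$,

$$d_j\ge\theta d_{j-1}-C(1+k-j).$$

Also $d_0=-\nu\log L$ and $\theta^k\le1/\log L$. Iterating gives $d_k\ge-C'$, so $R_k\gtrsim L^\nu$.

*The case $1<q<2$.* Let $n=\lfloor T/2\rfloor$, leaving one stage idle if necessary. For $j\le n$, decide $a_j$ at stage $2j-1$ and $w_j$ at stage $2j$. These decisions incur the shared cost

$$2^{-n}\sum_{\epsilon\in\{\pm1\}^n}f\big(\epsilon\cdot(a+w)\big).$$

If only coordinate $j$ of $a+w$ is non-zero, this cost equals $f(a_j+w_j)$, and its derivatives in the other coordinates vanish.

For each $j$, add two cells with arguments $1+w_j$ and $1-w_j$. Their own variables are decided at stage $2j$.

For small $\delta>0$, define $\beta>0$ by $f'(1+\beta)-f'(1-\beta)=f'(\delta)$. Fix $\delta$ so that $\bar a=\delta+\beta<1$.

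The derivative $\eta=f_\xi'(s)$ is determined by

$$2s=(f^*)'(\eta+\xi)+(f^*)'(\eta-\xi).$$

For fixed $s>0$, it is continuous in $\xi$, equals $f'(s)$ at $\xi=0$, and tends to zero as $\xi\to\infty$ because $r>2$. We can therefore fix $\xi$ with

$$f_\xi'(1+\bar a)=f'(1-\bar a). \tag{17}$$

The price of $a_j$ is $\sigma_jf'(\delta)$, where $\sigma_j$ is an independent fair sign revealed at stage $2j-1$. At stage $2j$, the cell with argument $1-\sigma_jw_j$ receives the price $\pm\xi$, with a further independent fair sign. All other prices are zero.

Suppose inductively that MPC has implemented $a_l+w_l=0$ for all $l<j$. At stage $2j-1$, the first-order conditions hold at $a_j=\sigma_j\bar a$ and $w_j=-\sigma_j\beta$, with all other undecided variables zero.

At stage $2j$, equation (17) shows that they hold at $w_j=-\sigma_j\bar a$, with the cell variables optimised. So $a_j+w_j=0$. Each pair of stages therefore contributes the same gain, independent of $n$, and $V_M-V_0\lesssim n$.

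Now consider the policy $a_j=\lambda\sigma_j$, with every other decision zero. By Jensen's inequality it gains at least

$$n\lambda f'(\delta)-\lambda^qn^{q/2}/q.$$

Taking $\lambda=\delta\,n^{(2-q)/(2q-2)}$ makes this at least $c\,n^{1+(2-q)/(2q-2)}$, which proves the theorem. □

The dimension of the examples in Theorems 4 and 6 grows with $T$. For $q>2$, some prices in Theorem 6 are announced before the corresponding trade. For $q<2$, the prices are dependent across stages. We do not claim these lower bounds for a fixed time-invariant system.

## 6 Conclusion

For unconstrained linear problems built from scalar convex costs, doubling is the condition under which point forecasts recover a uniform fraction of the gain from SDP. One deterministic convex program per stage achieves this fraction, which is independent of horizon, dimension and price distribution. With estimated forecasts, the guarantee weakens by an explicit error term. Ordinary MPC has no such uniform guarantee for any power cost other than the quadratic, although for higher powers its worst-case ratio grows only as a power of $\log T$.

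We have not optimised the constant in Theorem 1, and hedged MPC gives up exact optimality in the quadratic case. The best constant remains to be found. So does the corresponding characterisation for costs that are not sums of scalar functions.

## References

Beurling, A. and L. Ahlfors (1956). "The boundary correspondence under quasiconformal mappings". In: *Acta Mathematica* 96, pp. 125–142.

Burkholder, D. L. (1973). "Distribution function inequalities for martingales". In: *Annals of Probability* 1.1, pp. 19–42.

Diening, L. and F. Ettwein (2008). "Fractional estimates for non-differentiable elliptic systems with general growth". In: *Forum Mathematicum* 20.3, pp. 523–556.

Duchi, J., E. Hazan, and Y. Singer (2011). "Adaptive subgradient methods for online learning and stochastic optimization". In: *Journal of Machine Learning Research* 12, pp. 2121–2159.

El-Yaniv, R., A. Fiat, R. M. Karp, and G. Turpin (2001). "Optimal search and one-way trading online algorithms". In: *Algorithmica* 30.1, pp. 101–139.

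Foster, D. J., A. Rakhlin, and K. Sridharan (2018). "Online learning: sufficient statistics and the Burkholder method". In: *Conference on Learning Theory*.

Kashin, B. S. and A. A. Saakyan (1989). *Orthogonal Series*. American Mathematical Society.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (n.d.). "Model predictive control and distributionally robust stochastic dynamic programming". Manuscript.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (2025). "On the out-of-sample performance of stochastic dynamic programming and model predictive control". arXiv:2506.23097.

Messerer, F., K. Baumgärtner, S. Lucia, and M. Diehl (2024). "Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty". arXiv:2403.04559.

Secomandi, N. (2015). "Merchant commodity storage practice revisited". In: *Operations Research* 63.5, pp. 1131–1143.

Theil, H. (1957). "A note on certainty equivalence in dynamic planning". In: *Econometrica* 25.2, pp. 346–349.

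Yan, C. and A. Reiffers-Masson (2023). "Certainty equivalence control-based heuristics in multi-stage convex stochastic optimization problems". arXiv:2308.13166.

Ziemba, W. T. (1971). "Transforming stochastic dynamic programming problems into nonlinear programs". In: *Management Science* 17.7, pp. 450–462.
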